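# Pareto Z-eigenvalue inclusion theorems of geometric-mean type for symmetric tensors of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inclusion intervals built from Frobenius norms or row sums cannot see cancellation between the entries of a tensor. We show that essentially half of what they lose, on the logarithmic scale, can always be recovered. Fix $m\ge3$ and $0<\varepsilon\le\frac12$. For a symmetric tensor of order $m$ and dimension $n$, let $\rho$ be the largest modulus of a Pareto Z-eigenvalue of the tensor or of its negative. Semidefinite programs of size polynomial in $n$ give inclusion intervals of radius at most $C_m\rho^{1/2-\varepsilon}b^{1/2+\varepsilon}$, where $b$ is either the Frobenius norm or the largest absolute row sum. They also give a right endpoint that is at most $C_mn^\varepsilon$ times the geometric mean of $\rho$ and the largest Pareto Z-eigenvalue of the positive part. The main step holds for every real tensor: a fixed level of the moment relaxation is at most $n^\varepsilon$ times the regularized spectral norm. We combine it with a multiplicativity theorem of Guo, Yao and Zhou. The level we need is doubly exponential in $m^2/\varepsilon$. A test for strict copositivity follows.

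**MSC:** 15A18; 15A69; 90C22; 90C33

**Keywords:** Tensor eigenvalue complementarity problems; Pareto Z-eigenvalue inclusion intervals; Moment relaxations; Regularized spectral norm; Copositive tensors

## 1 Introduction

Throughout, $m\ge3$, $N=\{1,\dots,n\}$, and $\mathbb R^{[m,n]}$ is the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. For $x\in\mathbb R^n$ put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
A Pareto Z-eigenpair of $\mathcal A$ is a solution $(\lambda,x)$ of the complementarity problem
$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^\top x=1,\tag{1}$$
and $\sigma(\mathcal A)$ is the set of all such $\lambda$. The notion is due to Song and Qi [1] and is modelled on the Z-eigenvalues of Lim [2] and Qi [3]. The opposite sign is used in [1], where the spectrum is therefore $-\sigma(-\mathcal A)$. Set
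$$\lambda^*(\mathcal A)=\max\{\mathcal Ax^m:x\ge0,\ x^\top x=1\},\qquad\rho(\mathcal A)=\max\{\lambda^*(\mathcal A),\lambda^*(-\mathcal A)\}.$$
Since (1) forces $\lambda=\mathcal Ax^m$, both spectra lie in $[-\lambda^*(-\mathcal A),\lambda^*(\mathcal A)]$.

Our estimates pass through tensor powers. Write $\mathcal A(y_1,\dots,y_m)$ for the multilinear form of $\mathcal A$. The Kronecker product $\mathcal A\otimes\mathcal B$ is the tensor of order $m$ whose entry at $((i_1,j_1),\dots,(i_m,j_m))$ is $a_{i_1\cdots i_m}b_{j_1\cdots j_m}$.

**Definition 1** The spectral norm and the regularized spectral norm of $\mathcal A$ are
$$\|\mathcal A\|=\max_{\|y_1\|=\cdots=\|y_m\|=1}\mathcal A(y_1,\dots,y_m),\qquad\gamma(\mathcal A)=\sup_{k\ge1}\|\mathcal A^{\otimes k}\|^{1/k},$$
where the vectors are real and carry the Euclidean norm.

Tensor eigenvalue problems are NP-hard in general [4]. Zeng [5] computes Pareto Z-eigenvalues by semidefinite relaxations of increasing order. Yang, Wang, Wang and Hou [6], building on Z-eigenvalue localization sets such as those of [7], enclose $\sigma(\mathcal A)$ by means of the Frobenius norms and row sums of the positive and negative parts of $\mathcal A$. They also derive a copositivity test. Their intervals are cheap to compute, but they may be too wide by a power of $n$.

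Guarantees of sharpness have mostly been stated in terms of the dimension. In polynomial time the spectral norm can be approximated within $O(n^{(m-2)/2})$ [8], with a logarithmic gain in [9], and within $O(n^{(m-2)/4})$ for nonnegative tensors [10]. Barak, Kelner and Steurer [11] obtain an additive approximation for nonnegative tensors in quasi-polynomial time. Hopkins and Tiegel [12] improve the exponent for the forms that define $2\to q$ norms.

We give guarantees that adapt to the tensor. Fix $m$ and $\varepsilon$. Theorem 1 shows that one fixed level of the moment hierarchy [13, 14] encloses $\sigma(\mathcal A)$ within radius $n^\varepsilon\gamma(\mathcal A)$, for every real tensor. For symmetric tensors this has three consequences.

- Up to $n^\varepsilon$, the interval is as good as every inclusion bound that is submultiplicative under Kronecker products (Corollary 1).
- Up to $C_mn^\varepsilon$, the best right endpoint obtainable from the positive part alone can be replaced by its geometric mean with $\rho(\mathcal A)$ (Theorem 2).
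- If the Frobenius norm or the largest absolute row sum exceeds $\rho(\mathcal A)$ by a factor $\kappa$, we obtain a radius that exceeds it by at most $C_m\kappa^{1/2+\varepsilon}$, whatever the dimension (Theorems 3 and 4).

The proof of Theorem 1 is self-contained. The passage from $\gamma$ to geometric means uses a recent theorem of Guo, Yao and Zhou [15], who report an independent proof by Nilsson. Some tools are borrowed. Testing two copies of a tensor on maximally entangled vectors is a device from [16, 17]. Increasing a potential of a pseudo-expectation, and selecting an extremal high moment, appear in other forms in [11, 18, 19]. Theorem 4 uses the ball-growing argument of [20].

Section 2 contains the inclusion theorems and their comparison with earlier bounds. Section 3 treats strict copositivity.

We use the following notation. The tensors $[\mathcal A]_+$ and $[\mathcal A]_-$ have entries $\max\{a_{i_1\cdots i_m},0\}$ and $\max\{-a_{i_1\cdots i_m},0\}$, and $\operatorname{abs}\mathcal A=[\mathcal A]_++[\mathcal A]_-$. The Frobenius norm is $\|\mathcal A\|_F$, and $\bar a$ is the largest modulus of an entry. The $i$th row sum of $[\mathcal A]_\pm$ is $R_i(\mathcal A)_\pm$, and
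$$R(\mathcal A)=\max_{i\in N}\big(R_i(\mathcal A)_++R_i(\mathcal A)_-\big).$$
Inequalities between tensors are entrywise. The principal subtensor on $S\subseteq N$ is $\mathcal A[S]$. All projections are orthogonal.

## 2 Pareto Z-eigenvalue inclusion intervals

We begin with some facts on norms and pseudo-expectations. The key estimate is Lemma 5, and the inclusion theorems follow it.

**Lemma 1** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric.*

(i) *$\lambda^*(\mathcal A)$ is the largest Pareto Z-eigenvalue of $\mathcal A$.*

(ii) *$\rho(\mathcal A)\le\|\mathcal A\|\le8^m\rho(\mathcal A)$.*

(iii) *If $\mathcal A\ge0$, then $\|\mathcal A\|=\lambda^*(\mathcal A)\le\min\{\|\mathcal A\|_F,R(\mathcal A)\}$.*

*Proof* (i) The Karush–Kuhn–Tucker conditions at a maximizer are exactly (1).

(ii) The first inequality is clear. For nonnegative unit vectors $y_1,\dots,y_m$, the polarization identity
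$$\mathcal A(y_1,\dots,y_m)=\frac1{m!}\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\mathcal A\Big(\sum_{l\in S}y_l\Big)^m$$
gives $|\mathcal A(y_1,\dots,y_m)|\le(2e)^m\rho(\mathcal A)$. A real unit vector is a difference of two nonnegative vectors whose norms sum to at most $\sqrt2$, and $2\sqrt2e<8$.

(iii) Banach's theorem [21] says that $\|\mathcal A\|=\max_{\|x\|=1}|\mathcal Ax^m|$ for symmetric $\mathcal A$. This gives the equality. The two bounds follow from the Cauchy–Schwarz inequality and from $x_{i_1}\cdots x_{i_m}\le\frac1m\sum_lx_{i_l}^m$ for $x\ge0$. □

The next lemma is elementary and essentially contained in [17].

**Lemma 2** *Let $\mathcal B\in\mathbb R^{[m,n]}$.*

(i) *$\|\mathcal B\otimes\mathcal C\|\le\|\operatorname{abs}\mathcal B\|\,\|\mathcal C\|$ for every tensor $\mathcal C$ of order $m$. Hence $\|\mathcal B\|\le\gamma(\mathcal B)\le\|\operatorname{abs}\mathcal B\|$.*

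(ii) *Let $V_1,\dots,V_m\subseteq(\mathbb R^n)^{\otimes j}$ be subspaces of dimensions $d_1,\dots,d_m$. Let $F$ be the squared Frobenius norm of the restriction of $\mathcal B^{\otimes j}$ to $V_1\times\cdots\times V_m$. Then $F\le\gamma(\mathcal B)^{2j}(d_1\cdots d_m)^{1/2}$.*

*Proof* (i) Write unit vectors as $y_l=\sum_ie_i\otimes y_{l,i}$. Then
$$(\mathcal B\otimes\mathcal C)(y_1,\dots,y_m)=\sum b_{i_1\cdots i_m}\mathcal C(y_{1,i_1},\dots,y_{m,i_m})\le\|\mathcal C\|\sum|b_{i_1\cdots i_m}|\prod_l\|y_{l,i_l}\|,$$
and each $(\|y_{l,i}\|)_{i\in N}$ is a unit vector.

(ii) Let $w_l=\sum_pf_{l,p}\otimes f_{l,p}$, where $(f_{l,p})_p$ is an orthonormal basis of $V_l$. Then $\|w_l\|=d_l^{1/2}$ and $\mathcal B^{\otimes2j}(w_1,\dots,w_m)=F$. □

Let $\|\cdot\|_{\mathbb C}$ denote the largest modulus of the multilinear form on complex unit vectors. The following is inequality (1) of [15], applied to the rank-one positive semidefinite operator defined by $\mathcal B$.

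**Lemma 3** ([15, Theorem 1]) *For every $\mathcal B\in\mathbb R^{[m,n]}$ and $k\ge1$, $\|\mathcal B^{\otimes k}\|_{\mathbb C}\le\|\mathcal B\otimes\mathcal B\|_{\mathbb C}^{k/2}$.*

Separating real and imaginary parts gives $\|\cdot\|_{\mathbb C}\le2^{m/2}\|\cdot\|$ on real tensors. Thus
$$\gamma(\mathcal B)^2\le2^{m/2}\|\mathcal B\otimes\mathcal B\|.\tag{2}$$
For symmetric $\mathcal A$, Lemmas 1 and 2(i) turn this into
$$\gamma(\mathcal A)\le4^m\sqrt{\rho(\mathcal A)\,\lambda^*(\operatorname{abs}\mathcal A)}.\tag{3}$$

**Definition 2** A pseudo-expectation of level $\ell$ is a linear functional $L$ on the real polynomials in $x\in\mathbb R^n$ of degree at most $2\ell$ such that:

(i) $L(1)=1$, and $L(p^2)\ge0$ whenever $\deg p\le\ell$;

(ii) $L((\|x\|^2-1)p)=0$ whenever $\deg p\le2\ell-2$.

For $\ell\ge m$, let $U_\ell(\mathcal A)$ be the maximum of $L(\mathcal Ax^m)$ over those $L$ that also satisfy $L(x_{i_1}\cdots x_{i_m})\ge0$ for all $i_1,\dots,i_m\in N$.

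This is a semidefinite program of size $n^{O(\ell)}$ with a nonempty compact feasible set. We write $L\otimes L$ for the functional on polynomials in $(x,y)$ that applies $L$ to each group of variables. It is nonnegative on squares of polynomials of degree at most $\ell$ in each group, because the Kronecker square of a positive semidefinite matrix is positive semidefinite.

**Lemma 4** *Let $L$ have level $\ell$, and let $\mu\ge2$ be a power of two. If $f_1,\dots,f_\mu$ have degree at most $2\ell/\mu$, then*
$$|L(f_1\cdots f_\mu)|\le\prod_{i=1}^{\mu}L(f_i^\mu)^{1/\mu}.$$
*The same holds for $L\otimes L$, with degrees counted in each group of variables.*

*Proof* For $\mu=2$ this is the Cauchy–Schwarz inequality. In general, apply that inequality to the two halves of the product and use induction on the polynomials $f_i^2$. □

The idea of the next proof is as follows. Write $L(\mathcal Bx^m)=\langle\mathcal B,Y\rangle$ with $Y=L(x^{\otimes m})$. If two independent copies of $x$ had inner product of order $n^{-1/2}$, then $\|Y\|_F$ would be of order at most $n^{-m/4}$. Lemma 2(ii) gives $\|\mathcal B\|_F\le n^{m/4}\gamma(\mathcal B)$, which would finish the proof. The obstruction is that some tensor power of $x$ may put too much weight on a small subspace. We pass to such subspaces, one argument of $\mathcal B$ at a time, and a potential shows that little is lost in doing so.

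**Lemma 5** *For $0<\varepsilon\le\frac12$ there is an integer $\ell(m,\varepsilon)\le\exp\exp(O(m^2/\varepsilon))$ with the following property. Let $\mathcal B\in\mathbb R^{[m,n]}$ and $D\ge2$, and let $\Pi_1,\dots,\Pi_m$ be projections of $\mathbb R^n$ of rank at most $D$. Then every pseudo-expectation $L$ of level $\ell(m,\varepsilon)$ satisfies*
$$L\big(\mathcal B(\Pi_1x,\dots,\Pi_mx)\big)\le D^\varepsilon\gamma(\mathcal B).$$

*Proof* We may assume that $\gamma(\mathcal B)=1$. Put $f=\mathcal B(\Pi_1x,\dots,\Pi_mx)$, and suppose that $L(f)>D^\varepsilon$. In this proof $\log$ denotes the logarithm to base $D$.

*Step 1. Constants.* Let $\mu=2^\nu$ be the least power of two with $\mu\ge m$, so that $\nu\le m$. Set
$$K=\lceil m/\varepsilon\rceil,\qquad\eta=\frac1{2K},\qquad T=mK,\qquad\tau_t=\frac{3^{t-T}}{4K}\quad(1\le t\le T).$$
Then
$$m\eta\le\varepsilon/2,\qquad\nu\tau_T\le\varepsilon/4,\qquad\tau_1+\cdots+\tau_{t-1}\le\tau_t/2.\tag{4}$$
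Let $j_0$ be the least power of two with $\beta:=2\log_2(1+j_0)/j_0\le\varepsilon/(4T)$. Since $1+jy\le(1+j)^y$ for $y=\log_2D\ge1$, we have
$$\frac2j\log(1+\log_2d)\le\beta\qquad(j\ge j_0,\ 1\le d\le D^j).\tag{5}$$
Finally, set
$$J_t=j_0\,2^{4T3^T}\mu^{T+1-t}\quad(0\le t\le T),\qquad\ell(m,\varepsilon)=m^{T+1}J_0.$$
Every polynomial that is squared below has degree at most $\ell(m,\varepsilon)$ in each group of variables.

*Step 2. Configurations.* We shall make $T$ moves, each at one of the $m$ arguments of $\mathcal B$. The configuration after $t$ moves consists of a power of two $j\ge j_0$ and, for each $i=1,\dots,m$:

- a subspace $V_i\subseteq(\mathbb R^n)^{\otimes j}$ of dimension $d_i$, with $1\le d_i\le D^j$;
- a polynomial map $u_i:\mathbb R^n\to V_i$ of degree at most $m^tj$;
- numbers $q_i>0$ and $s_i\in[0,\frac12]$.

Put $\pi_i=\tau_{t'}$ if the latest move at argument $i$ was move $t'$, and $\pi_i=0$ if there has been none. We require that
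$$v:=L\big(\mathcal B^{\otimes j}(u_1,\dots,u_m)\big)>0$$
and that
$$L\|Pu_i^{\otimes k}\|^2\le\big(q_iD^{\pi_ijr}\big)^k\Big(\frac{\operatorname{rank}P}{d_i^k}\Big)^{s_i}\tag{6}$$
for every $i$, every $k=2^r\ge1$ with $jk\le J_t$, and every nonzero projection $P$ of $V_i^{\otimes k}$.

Let $F>0$ be the squared Frobenius norm of $\mathcal B^{\otimes j}$ on $V_1\times\cdots\times V_m$. Define $\delta_i=\frac1j\log d_i\in[0,1]$ and the potential
$$H_s=\frac1j\Big[2\log v-2s\log F-\sum_{i=1}^m(\log q_i-s\log d_i)\Big].$$
By Lemma 2(ii),
$$2\log F\le\sum_i\log d_i,\tag{7}$$
so $H_s$ is nondecreasing in $s$.

At the start take
$$j=j_0,\quad V_i=(\operatorname{range}\Pi_i)^{\otimes j_0},\quad u_i=(\Pi_ix)^{\otimes j_0},\quad q_i=1,\quad s_i=0.$$
Here $Pu_i^{\otimes k}$ is a projection of $x^{\otimes j_0k}$, so (6) holds. By Lemma 4, $v=L(f^{j_0})\ge L(f)^{j_0}$. Hence $H_0>2\varepsilon$.

*Step 3. One move.* Suppose that $t-1$ moves have been made and that move $t$ is to be made at argument $i$. Put $s=s_i$, and assume that
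$$s+\eta\le\tfrac12,\qquad H_s\ge0,\qquad j\le J_t.\tag{8}$$
We construct a new configuration, marked by primes, with $s_i'=s+\eta$ and $j'=2^rj$, such that
$$H_s'\ge H_s-\beta-\eta(\delta_i-\delta_i')\qquad\text{and}\qquad r\le2m/\tau_t.\tag{9}$$
The numbers $s_l$ and $\delta_l$ with $l\ne i$ will not change. By (4), $\sum_{l\ne i}\pi_l\le\tau_t/2$.

Let $M:\bigotimes_{l\ne i}V_l\to V_i$ be the unfolding of the restricted tensor. The $p$th largest eigenvalue of $MM^\top$ is at most $F/p$. Group an orthonormal eigenbasis by the ranges $2^b\le p<2^{b+1}$. This splits $V_i$ into $h\le1+\log_2d_i$ orthogonal invariant subspaces. On each such subspace $E$, the operator $MM^\top$ has norm at most $F/\dim E$.

Choose $E$ so that replacing $u_i$ by its projection $\Pi_Eu_i$ leaves a value of at least $v/h$. Put
$$\bar d=\dim E,\qquad g=\Pi_EM\Big(\bigotimes_{l\ne i}u_l\Big).$$
Then $L\langle\Pi_Eu_i,g\rangle\ge v/h$. The Cauchy–Schwarz inequality and (6) with $k=1$ give
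$$(v/h)^2\le q_i(\bar d/d_i)^s\,L\|g\|^2.\tag{10}$$

For $k=2^r\ge1$ with $jk\le J_t$, and for a nonzero projection $P$ of $E^{\otimes k}$, define
$$\phi(r,P)=\frac1{jk}\Big[\log L\|Pg^{\otimes k}\|^2-(s+\eta)\log\frac{\operatorname{rank}P}{\bar d^{\,k}}\Big]-\tau_tr,$$
with $\log0=-\infty$. A maximizer exists by compactness. From now on $(r,P)$ denotes a maximizer, $\phi$ the maximum, and $z=\operatorname{rank}P/\bar d^{\,k}$. Comparing with $(0,I)$ and using (5) and (10), we get
$$\phi\ge\frac1j\big[2\log v-\log q_i-s\log(\bar d/d_i)\big]-\beta.\tag{11}$$
The new configuration has $j'=jk$ and
$$V_i'=\operatorname{range}P,\qquad u_i'=Pg^{\otimes k},\qquad q_i'=L\|u_i'\|^2,$$
$$V_l'=V_l^{\otimes k},\qquad u_l'=u_l^{\otimes k},\qquad q_l'=\big(q_lD^{\pi_ljr}\big)^k\qquad(l\ne i).$$
The bounds on dimensions and degrees are preserved.

We check (6) for $k'=2^{r'}$ with $j'k'\le J_t$. For $l\ne i$ it is the old condition (6) with $kk'$ in place of $k$. For $l=i$, let $P'$ be a nonzero projection of $(V_i')^{\otimes k'}$, regarded as a projection of $E^{\otimes kk'}$. Then $P'(u_i')^{\otimes k'}=P'g^{\otimes kk'}$. Since $d_i'=z\bar d^{\,k}$, the inequality $\phi(r+r',P')\le\phi(r,P)$ reads
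$$L\|P'(u_i')^{\otimes k'}\|^2\le\big(q_i'D^{\tau_tj'r'}\big)^{k'}\Big(\frac{\operatorname{rank}P'}{(d_i')^{k'}}\Big)^{s+\eta}.$$
This is the required condition.

Next,
$$v'=L\langle g^{\otimes k},Pg^{\otimes k}\rangle=q_i'>0,\qquad F'=\operatorname{tr}\big(P(MM^\top)^{\otimes k}\big)\le zF^k.$$
Substituting these relations into the potential gives
$$H_s'\ge\frac{\log q_i'-s\log z}{jk}+\frac1j\Big[s\log\bar d-2s\log F-\sum_{l\ne i}(\log q_l-s\log d_l)\Big]-r\sum_{l\ne i}\pi_l.$$
The first term equals $\phi+\tau_tr+\eta\frac{\log z}{jk}$. By (11), therefore,
$$H_s'\ge H_s-\beta+\eta\frac{\log z}{jk}+r\Big(\tau_t-\sum_{l\ne i}\pi_l\Big).$$
The last term is nonnegative, and $\frac{\log z}{jk}=\delta_i'-\frac1j\log\bar d\ge\delta_i'-\delta_i$. This proves the first part of (9).

It remains to bound $r$. Since $\|M\|^2\le F$, the polynomial $F^k\prod_{l\ne i}\|u_l\|^{2k}-\|Pg^{\otimes k}\|^2$ is a sum of squares. Apply Lemma 4, padding the product with factors $1$. Then use (6) with $k\mu$ in place of $k$, which is allowed because $jk\mu\le J_{t-1}$. We obtain
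$$q_i'\le F^k\prod_{l\ne i}\big(q_lD^{\pi_lj(r+\nu)}\big)^k.$$
As $z\ge D^{-jk}$ and $s+\eta\le\frac12$, it follows that
$$\phi\le\frac1j\Big[\log F+\sum_{l\ne i}\log q_l\Big]+\frac12+\frac{\nu\tau_t}2-\frac{\tau_tr}2.$$
Together with (11), this yields
$$\frac{\tau_tr}2\le\frac1j\Big[\log F+\sum_{l=1}^m\log q_l-2\log v\Big]+1.$$
By $H_s\ge0$ and (7), the bracket is at most
$$(1-2s)\log F+s\sum_l\log d_l\le\frac12\sum_l\log d_l\le\frac{mj}2.$$
Hence $r\le(m+2)/\tau_t\le2m/\tau_t$, and (9) is proved.

*Step 4. Iteration.* Make $K$ rounds, with $s=0,\eta,\dots,(K-1)\eta$. In each round make one move at each argument. At the end of the round all $s_i$ equal $s+\eta$, and we pass from $H_s$ to $H_{s+\eta}\ge H_s$.

The differences $\delta_i-\delta_i'$ in (9) telescope to at most $1$ for each $i$. So the current potential always exceeds
$$2\varepsilon-T\beta-m\eta\ge\tfrac54\varepsilon.$$
The exponents $r$ sum to at most $\sum_t2m/\tau_t\le4T3^T$, so $j\mu\le J_T$ throughout. By induction, (8) holds before every move. The final configuration has $s_1=\cdots=s_m=\frac12$ and
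$$H_{1/2}>\varepsilon.\tag{12}$$

*Step 5. The contradiction.* In the final configuration put $Y=L(u_1\otimes\cdots\otimes u_m)$, so that $v^2\le F\|Y\|_F^2$. Let $k=\mu/2$, and let
$$G_i=L\big(u_i^{\otimes k}(u_i^{\otimes k})^\top\big),$$
a positive semidefinite operator on $V_i^{\otimes k}$. By Lemma 4 for $L\otimes L$,
$$\|Y\|_F^2=(L\otimes L)\Big(\prod_i\langle u_i(x),u_i(y)\rangle\Big)\le\prod_i(\operatorname{tr}G_i^2)^{1/\mu}.$$
Apply (6) to the span of the $p$ leading eigenvectors of $G_i$. It shows that the $p$th largest eigenvalue of $G_i$ is at most $(q_id_i^{-1/2}D^{\pi_ij\nu})^kp^{-1/2}$. Also $\sum_{p\le d_i^k}1/p\le(1+\log_2d_i)^k$. Hence
$$(\operatorname{tr}G_i^2)^{1/\mu}\le q_id_i^{-1/2}D^{\pi_ij\nu}(1+\log_2d_i)^{1/2}.$$
By (4) and (5),
$$H_{1/2}\le\nu\sum_i\pi_i+\frac{m\beta}4\le\frac{3\varepsilon}8+\frac{\varepsilon}{16}<\varepsilon.$$
This contradicts (12). □

For the rest of the paper fix $0<\varepsilon\le\frac12$, and write $U=U_{\ell(m,\varepsilon)}$.

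**Theorem 1** *For every $\mathcal A\in\mathbb R^{[m,n]}$,*
$$\sigma(\mathcal A)\cup\big(-\sigma(-\mathcal A)\big)\subseteq\Theta(\mathcal A):=[-U(-\mathcal A),\,U(\mathcal A)].$$
*Moreover,*
$$\lambda^*(\mathcal A)\le U(\mathcal A)\le n^\varepsilon\gamma(\mathcal B)\qquad\text{for every }\mathcal B\ge\mathcal A.\tag{13}$$
*In particular, $U(\pm\mathcal A)\le n^\varepsilon\gamma(\mathcal A)$.*

*Proof* Evaluation at a nonnegative unit vector is feasible in Definition 2. Hence $\lambda^*(\pm\mathcal A)\le U(\pm\mathcal A)$, which gives the inclusion.

If $L$ is feasible and $\mathcal B\ge\mathcal A$, then $L(\mathcal Ax^m)\le L(\mathcal Bx^m)$. For $n\ge2$, apply Lemma 5 with $\Pi_i=I$ and $D=n$. For $n=1$, use $|L(x_1^m)|\le1$. □

The interval $\Theta(\mathcal A)$ depends only on the form $\mathcal Ax^m$. For a nonsymmetric tensor, the estimates below thus apply with all quantities taken from its symmetrization.

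The first consequence compares $\Theta(\mathcal A)$ with a whole class of bounds.

**Corollary 1** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric.*

(i) *Let $b$ be a function on the symmetric tensors of order $m$, of all dimensions, with $\rho(\mathcal B)\le b(\mathcal B)$ and $b(\mathcal B\otimes\mathcal C)\le b(\mathcal B)b(\mathcal C)$. Then $U(\pm\mathcal A)\le n^\varepsilon b(\mathcal A)$.*

(ii) *The regularized norm itself satisfies*
$$4^{-m}\gamma(\mathcal A)\le\big(\max\{U(\mathcal A\otimes\mathcal A),U(-\mathcal A\otimes\mathcal A)\}\big)^{1/2}\le n^\varepsilon\gamma(\mathcal A).$$

*Proof* (i) Lemma 1(ii) gives $\|\mathcal A^{\otimes k}\|^p\le\|\mathcal A^{\otimes kp}\|\le8^mb(\mathcal A)^{kp}$. Letting $p\to\infty$ shows that $\gamma(\mathcal A)\le b(\mathcal A)$.

(ii) The maximum is at least $\rho(\mathcal A\otimes\mathcal A)$, which is at least $16^{-m}\gamma(\mathcal A)^2$ by Lemma 1(ii) and (2). By Theorem 1, it is at most $n^{2\varepsilon}\gamma(\mathcal A\otimes\mathcal A)\le n^{2\varepsilon}\gamma(\mathcal A)^2$. □

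Part (i) covers $\|\mathcal A\|_F$, $\bar an^{m/2}$, $R(\mathcal A)$ and the spectral norm of any matrix unfolding.

A right endpoint that depends only on $[\mathcal A]_+$ must also be valid for the tensor $[\mathcal A]_+$. For symmetric $\mathcal A$ it is therefore at least $\lambda^*([\mathcal A]_+)$. By Lemma 1(iii), the right endpoints in [6, Theorems 1 and 2] are at least this large as well. The next theorem reaches this value up to $n^\varepsilon$, and goes below it when there is enough cancellation.

**Theorem 2** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric. Then*
$$U(\pm\mathcal A)\le n^\varepsilon\min\Big\{\lambda^*([\mathcal A]_\pm),\ 2\cdot4^m\sqrt{\rho(\mathcal A)\,\lambda^*([\mathcal A]_\pm)}\Big\}.$$

*Proof* It suffices to treat the upper sign. Put $p=\lambda^*([\mathcal A]_+)$. Lemmas 1(iii) and 2(i) give $\gamma([\mathcal A]_+)=p$. So (13) with $\mathcal B=[\mathcal A]_+$ gives $U(\mathcal A)\le n^\varepsilon p$. For the second bound there are two cases.

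Case I. $p\le\rho(\mathcal A)$. Then $p\le\sqrt{\rho(\mathcal A)p}$, and the first bound suffices.

Case II. $p>\rho(\mathcal A)$. From $\operatorname{abs}\mathcal A=2[\mathcal A]_+-\mathcal A$ we get $\lambda^*(\operatorname{abs}\mathcal A)\le3p$. Now use (3), and (13) with $\mathcal B=\mathcal A$. □

For the Frobenius bound, the factor $n^\varepsilon$ can be replaced by one that does not involve the dimension.

**Theorem 3** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric and nonzero. Then*
$$U(\pm\mathcal A)\le(m+2)\,\gamma(\mathcal A)^{1-2\varepsilon}\|\mathcal A\|_F^{2\varepsilon}\le(m+2)4^m\rho(\mathcal A)^{\frac12-\varepsilon}\|\mathcal A\|_F^{\frac12+\varepsilon}.$$

*Proof* Put $\gamma=\gamma(\mathcal A)$, so that $0<\gamma\le\|\mathcal A\|_F$. Let $M$ be the $n\times n^{m-1}$ unfolding of $\mathcal A$. Let $\Pi$ project onto the span of the eigenvectors of $MM^\top$ with eigenvalue greater than $\gamma^2$. Its rank is at most $D:=2\|\mathcal A\|_F^2/\gamma^2$, and $D\ge2$.

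Replace $x$ by $\Pi x$ in one argument at a time. This writes $\mathcal Ax^m-\mathcal A(\Pi x)^m$ as a sum of $m$ terms $\langle x,M_lx^{\otimes(m-1)}\rangle$, with $\|M_l\|\le\|(I-\Pi)M\|\le\gamma$. By the Cauchy–Schwarz inequality, each term has pseudo-expectation of modulus at most $\gamma$.

Lemma 5 now gives $U(\pm\mathcal A)\le(m+D^\varepsilon)\gamma$, which implies the first inequality. The second follows from (3) and $\lambda^*(\operatorname{abs}\mathcal A)\le\|\mathcal A\|_F$. □

Row sums are most useful for large sparse tensors, where a factor $n^\varepsilon$ would cancel any gain. We therefore localize, and attach to each row an interval computed from a neighbourhood of that row.

Let $\mathcal A$ be symmetric and nonzero. Put
$$R=R(\mathcal A),\qquad t=\lceil1/\varepsilon\rceil,\qquad\ell'=\ell\Big(m,\frac1{4t^2}\Big),\qquad w_{ij}=\sum_{i_3,\dots,i_m\in N}|a_{iji_3\cdots i_m}|.$$
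Given $\Delta\ge1$, join distinct $i,j\in N$ by an edge when $w_{ij}>R/(4m^2\Delta^4)$. Let $S_i$ be the ball of radius $t$ about $i$ in this graph, and set
$$r_i(\Delta)=\max\Big\{\frac R\Delta,\ 2\cdot8^m\Delta^{1/t}\max_\pm U_{\ell'}\big(\pm\mathcal A[S_i]\big)\Big\}.$$
Let $r(\mathcal A)$ be the minimum of $\max_ir_i(\Delta)$ over the powers of two $\Delta$ with $1\le\Delta\le2n^{m-1}$. It is determined by $O(mn\log(2n))$ semidefinite programs, each of polynomial size for fixed $m$ and $\varepsilon$.

**Theorem 4** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric and nonzero. For every $\Delta\ge1$,*
$$\sigma(\mathcal A)\cup\sigma(-\mathcal A)\subseteq\bigcup_{i\in N}\{\lambda\in\mathbb R:|\lambda|\le r_i(\Delta)\}.$$
*Moreover,*
$$\rho(\mathcal A)\le r(\mathcal A)\le4m\,8^m\gamma(\mathcal A)^{1-2\varepsilon}R^{2\varepsilon}\le4m\,32^m\rho(\mathcal A)^{\frac12-\varepsilon}R^{\frac12+\varepsilon}.$$

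*Proof* The radii are the same for $\mathcal A$ and $-\mathcal A$. So let $(\lambda,x)$ be a Pareto Z-eigenpair of $\mathcal A$ with $|\lambda|>R/\Delta$. By (1),
$$\lambda x_i^2=x_i(\mathcal Ax^{m-1})_i\qquad(i\in N).\tag{14}$$
Let $x_p$ be a largest coordinate. Then $|\lambda|x_p^2\le Rx_p^m\le Rx_p^3$, so $x_p>1/\Delta$.

Let $x^{(h)}$ agree with $x$ on the ball of radius $h$ about $p$ and vanish elsewhere. The norms of $x^{(0)},\dots,x^{(t)}$ are nondecreasing and lie in $(1/\Delta,1]$. Hence, for some $h<t$, the vectors $y=x^{(h)}$ and $z=x^{(h+1)}$ satisfy $\|z\|\le\Delta^{1/t}\|y\|$. Summing (14) over the ball of radius $h$ gives
$$\lambda\|y\|^2=\mathcal A(y,x,\dots,x).$$

Replace $x$ by $z$ in one argument at a time. By symmetry, each of the $m-1$ differences has the form $\mathcal A(y,x-z,\xi_3,\dots,\xi_m)$ with $\xi_l\in\{x,z\}$. If $y_i\ne0$ and $(x-z)_j\ne0$, then $i$ and $j$ are distinct and not adjacent. By the Cauchy–Schwarz inequality, the square of such a difference is at most
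$$\Big(\sum_{i,j}w_{ij}y_i^2(x-z)_j^2\Big)\Big(\sum_{i_1,\dots,i_m}|a_{i_1\cdots i_m}|x_{i_3}^2\Big)\le\frac{R\|y\|^2}{4m^2\Delta^4}\cdot R.$$
Each difference thus has modulus at most $R\|y\|/(2m\Delta^2)\le|\lambda|\|y\|^2/(2m)$. Consequently,
$$\tfrac12|\lambda|\,\|y\|^2\le|\mathcal A(y,z,\dots,z)|\le\|\mathcal A[S_p]\|\,\|y\|\,\|z\|\le\Delta^{1/t}\|\mathcal A[S_p]\|\,\|y\|^2.$$
Lemma 1(ii) and Theorem 1 give $|\lambda|\le r_p(\Delta)$. This proves the inclusion. With Lemma 1(i), it also proves $\rho(\mathcal A)\le r(\mathcal A)$.

For the upper bound, note that $\sum_jw_{ij}\le R$. Every vertex therefore has at most $4m^2\Delta^4$ neighbours, and $|S_i|\le(5m^2\Delta^4)^t$. Put $\gamma=\gamma(\mathcal A)$. Since $\gamma(\mathcal A[S_i])\le\gamma$, Theorem 1 at level $\ell'$ gives
$$U_{\ell'}(\pm\mathcal A[S_i])\le|S_i|^{1/(4t^2)}\gamma\le m\Delta^{1/t}\gamma.$$
We have $\bar a\le\gamma\le R\le\bar an^{m-1}$. So the power of two with $R/\gamma\le\Delta<2R/\gamma$ is admissible. For this $\Delta$,
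$$\max_ir_i(\Delta)\le2m\,8^m\Delta^{2/t}\gamma\le4m\,8^m\gamma\,(R/\gamma)^{2\varepsilon}.$$
Finally, (3) and Lemma 1(iii) give $\gamma\le4^m\sqrt{\rho(\mathcal A)R}$. □

For comparison, the radius in [6, Theorem 2] lies between $R/2$ and $R$. Theorem 4 replaces the ratio $R/\rho(\mathcal A)$ by nearly its square root, with a constant that depends only on $m$.

*Remark 1* Guarantees in terms of the dimension alone are special cases. For symmetric $\mathcal A\ge0$, Theorem 2 gives $U(\mathcal A)\le n^\varepsilon\lambda^*(\mathcal A)$.

For general symmetric $\mathcal A$, expand only $y_3,\dots,y_m$ in the proof of Lemma 2(i). The spectral norm of matrices is multiplicative and $\sum_i\|y_{l,i}\|\le\sqrt n$, so $\|\mathcal A\otimes\mathcal A\|\le n^{(m-2)/2}\|\mathcal A\|^2$. By (2) and Theorem 1, $U(\pm\mathcal A)\le C_mn^{(m-2)/4+\varepsilon}\rho(\mathcal A)$. The corresponding exponents in [8–10] are $(m-2)/4$ and $(m-2)/2$. Those methods also return a vector attaining their guarantee, which ours does not.

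It is natural to ask whether $\rho(\mathcal A)$ in Theorem 2 can be replaced by the one-sided quantity $\lambda^*(\mathcal A)$. No efficient method achieves this unless $\mathrm P=\mathrm{NP}$.

**Proposition 1** *Let $0<\theta\le1$, $0\le c<m\theta/2$ and $C>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, for every symmetric integer tensor of order $m$ with $\lambda^*(\mathcal A)>0$, a number $u$ such that*
$$\lambda^*(\mathcal A)\le u\le Cn^c\lambda^*(\mathcal A)^\theta\lambda^*([\mathcal A]_+)^{1-\theta}.$$

*Proof* Take a graph on $N$ with independence number $\alpha$. Put $a_{i_1\cdots i_m}=1$ if $\{i_1,\dots,i_m\}$ is independent, and $a_{i_1\cdots i_m}=-n^{2m}$ otherwise. The normalized indicator of a largest independent set gives $\lambda^*(\mathcal A)\ge\alpha^{m/2}$.

Let $x\ge0$ be a unit vector, and let $S=\{i:x_i>1/n\}$. If $S$ contains an edge, then $\mathcal Ax^m\le n^{m/2}-n^m\le0$. Otherwise $\sum_ix_i\le\sqrt\alpha+1$. Hence $\lambda^*(\mathcal A)\le2^m\alpha^{m/2}$.

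Since $\lambda^*([\mathcal A]_+)\le n^{m/2}$, the number $u^{2/m}$ approximates $\alpha$ within a factor $O(n^{1-\theta+2c/m})$. The exponent is less than $1$, so this is NP-hard [22]. □

*Example 1* Let $\mathcal A$ be any symmetric tensor with entries $\pm1$ and $\|\mathcal A\|=O(\sqrt n)$. Random signs have this property with high probability, by Hoeffding's inequality and a net argument.

Evaluation at the constant unit vector gives $\lambda^*([\mathcal A]_+)\ge\frac12n^{m/2}-O(\sqrt n)$. So the right endpoints in [6, Theorems 1 and 2] have order at least $n^{m/2}$. Theorem 2 gives $U(\pm\mathcal A)=O(n^{(m+1)/4+\varepsilon})$, and Remark 1 sharpens this to $O(n^{m/4+\varepsilon})$.

On the other hand, Lemma 2(ii) gives $\gamma(\mathcal A)\ge n^{m/4}$. An inequality $\gamma(\mathcal A)\le C_m\rho(\mathcal A)^\theta\lambda^*(\operatorname{abs}\mathcal A)^{1-\theta}$ can therefore hold for all symmetric tensors only if $\theta\le m/(2m-2)$. Thus $\frac12$ is the best exponent in (3) that is valid for all orders.

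## 3 Testing strict copositivity of tensors

A tensor is strictly copositive if $\mathcal Ax^m>0$ for all nonzero $x\ge0$. For symmetric $\mathcal A$, the test of [6, Theorem 5] asks that $a_{i\cdots i}\,n^{-(m-2)/2}>R_i(\mathcal A)_-$ for all $i$. The results above allow a geometric mean to take the place of the row sums.

**Theorem 5** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric with positive diagonal entries, and let $\mathcal C\ne0$ be its off-diagonal part. Put*
$$d(\mathcal A)=\Big(\sum_{i\in N}a_{i\cdots i}^{-2/(m-2)}\Big)^{-(m-2)/2}\ \ge\ n^{-(m-2)/2}\min_{i\in N}a_{i\cdots i}.$$
*Then $\mathcal A$ is strictly copositive if*
$$d(\mathcal A)>\min\{U(-\mathcal C),\,r(\mathcal C)\}.\tag{15}$$
*Condition (15) holds whenever $d(\mathcal A)$ exceeds one of the numbers*
$$2\cdot4^mn^\varepsilon\sqrt{\rho(\mathcal C)\max_{i\in N}R_i(\mathcal A)_-},\qquad4m\,32^m\rho(\mathcal C)^{\frac12-\varepsilon}R(\mathcal C)^{\frac12+\varepsilon}.$$

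*Proof* Let $x\ge0$ be a unit vector. Hölder's inequality gives
$$1=\sum_ix_i^2\le\Big(\sum_ia_{i\cdots i}x_i^m\Big)^{2/m}\Big(\sum_ia_{i\cdots i}^{-2/(m-2)}\Big)^{(m-2)/m}.$$
Hence $\mathcal Ax^m\ge d(\mathcal A)-\lambda^*(-\mathcal C)$. By Theorems 1 and 4, this is positive under (15).

Since $[\mathcal C]_-=[\mathcal A]_-$, Lemma 1(iii) gives $\lambda^*([\mathcal C]_-)\le\max_iR_i(\mathcal A)_-$. The last assertion now follows from Theorems 2 and 4. □

Copositivity depends only on the form $\mathcal Ax^m$, so a nonsymmetric tensor is tested through its symmetrization, as in [6].

*Example 2* Take a tensor as in Example 1 and replace each diagonal entry by the same number $a>0$. Then $\rho(\mathcal C)=O(\sqrt n)$, while $\max_iR_i(\mathcal A)_-$ has order $n^{m-1}$.

The test of [6] needs $a$ to have order at least $n^{(3m-4)/2}$. Ordinary diagonal dominance needs order $n^{m-1}$. By Theorem 2 and $\lambda^*([\mathcal C]_-)\le n^{m/2}$, condition (15) holds once $a$ exceeds a constant multiple of $n^{3(m-1)/4+\varepsilon}$.

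## 4 Conclusion

For fixed $m$ and $\varepsilon$, a fixed level of the moment relaxation encloses the Pareto Z-eigenvalues of every real tensor within $n^\varepsilon$ times its regularized spectral norm. For symmetric tensors, the Frobenius bound, the row-sum bound and the best bound from the positive part can then each be replaced, up to the losses stated above, by its geometric mean with $\rho(\mathcal A)$. In the first two cases the guarantee does not depend on the dimension.

The level obtained in Lemma 5 is far too large for computation. We do not know whether a level polynomial in $1/\varepsilon$ suffices, or whether a vector witnessing these guarantees can be found in polynomial time.
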